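# A Short Proof of the Density Regularity Criterion for Conditional Expectation Operators, with Applications to Nonparametric Regression and Bayesian Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional expectation operators (CEOs) inherit regularity from conditional densities. Hertel, Klebanov, Schaller and Worthmann showed that a density in $L^2(\nu;\mathcal H)$ makes the CEO Hilbert–Schmidt into $\mathcal H$ and, for suitable Sobolev spaces $\mathcal H$, trace class into $L^2$ and compact into $C_b$. We obtain every part of this theorem, with the same constants, from one series of rank-one operators. The proof needs no Bochner integration, no composition theorems for operator ideals and no quoted embedding theorem. We also shorten two verifications of the criterion. For nonparametric regression, one induction covers bounded and unbounded domains. For Bayesian inverse problems, the shorter proof removes the growth assumption on the log-partition function and gives the optimal threshold for the Gaussian weight.

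**Mathematics subject classifications.** 47B10, 46E22, 45P05, 62G08, 62F15

## 1. Introduction

Many methods in statistics and dynamics rely on a conditional expectation being a smooth function of the value conditioned on. For random variables $X$ and $Y$ with values in $\mathcal X$ and $\mathcal Y$, this is a mapping property of the *conditional expectation operator* (CEO)

$$(Kg)(x)=\mathbb E[g(Y)\mid X=x].$$

Regression functions, posterior expectations and stochastic Koopman operators all have this form. The covariance formula for *conditional mean embeddings* (CMEs) is valid when $K$ maps one reproducing kernel Hilbert space (RKHS) into another (Fukumizu et al., 2004; Klebanov et al., 2020).

Let $\eta(x,\cdot)$ be the density of $P_{Y\mid X=x}$ with respect to a measure $\nu$. The main theorem of Hertel et al. (2026, Theorem 3.3) consists of the implication

$$\eta\in L^2(\nu;\mathcal H)\quad\Longrightarrow\quad K\colon L^2(\nu)\to\mathcal H\ \text{ is Hilbert–Schmidt},$$

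together with Hilbert–Schmidt, trace-class and compactness statements for other target spaces.

Their proof has two stages. The first constructs a Bochner integral, identifies its adjoint and computes the Hilbert–Schmidt norm of that adjoint. The second applies composition theorems for operator ideals, the Sobolev embedding theorem and the theorem of Maurin (1961). The shortest alternative we know keeps both stages. It quotes the isometry $L^2(\nu;\mathcal H)\cong\mathsf{HS}(L^2(\nu),\mathcal H)$ for the first (Aubin, 2000, Chapter 12), and replaces Maurin's theorem by the Hilbert–Schmidt property of RKHS embeddings (Steinwart and Christmann, 2008, Theorem 4.27; see also Filipović and Tissot-Daguette, 2026, Lemma 2.8).

Our observation is that the coordinates of $\eta$ in one orthonormal basis of $\mathcal H$ do the work of both stages. The contributions are as follows.

- **Regularity criterion for CEOs.** One series constructs $K$, proves compactness and gives all the norm bounds. One pointwise inequality gives both assertions about Sobolev spaces of order $\ell>d/2$, with no regularity of the boundary (Theorem 3.2).
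- **Regularity criterion for CMEs.** The covariance formula follows without quoting a representation theorem (Corollary 3.5).
- **Shorter verifications.** We reprove the regression and Bayesian theorems without the Faà di Bruno formula, Gagliardo–Nirenberg–Moser estimates or cumulants (Theorems 4.1 and 4.2). The Bayesian theorem becomes strictly stronger.

The tools in Section 3 are classical. In particular, the Parseval identity (3.4) is the textbook reason for the isometry above, and we neither claim it nor shorten it. The simplification of the main theorem lies in removing the machinery around that identity.

**Outline.** Section 2 fixes notation. Section 3 proves the criterion and its consequence for CMEs. Section 4 states the verification results, which are proved in Appendix A. Section 5 concludes.

## 2. Preliminaries and Notation

The spaces $\mathcal X,\mathcal Y$ are standard Borel, and a regular conditional distribution $P_{Y\mid X=x}$ is fixed. Hilbert spaces are real and separable. The letter $C$ denotes a constant that may change from line to line.

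For a bounded operator $A$ between Hilbert spaces, $\|A\|_{\mathsf{HS}}^2=\sum_n\|Ae_n\|^2$, where $(e_n)$ is any orthonormal basis. A compact $A$ has a singular value decomposition $Au_n=\sigma_nv_n$ with orthonormal systems $(u_n)$ and $(v_n)$, and $\|A\|_{\mathsf{Tr}}=\sum_n\sigma_n$.

With the unitary Fourier transform and $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$, put

$$\|h\|_{H^\ell(\mathbb R^d)}=\|\langle\cdot\rangle^\ell\,\widehat h\|_{L^2},\qquad \ell\ge0.$$

For open $\mathcal X\subseteq\mathbb R^d$, the space $H^\ell(\mathcal X)$ consists of the restrictions to $\mathcal X$, normed by the infimum over all extensions. This is the definition used by Hertel et al. (2026). We write $|\mathcal X|$ for Lebesgue measure and $\simeq$ for equality of spaces with equivalent norms.

For a symmetric positive definite matrix $\Gamma$ and $\tau>0$, let $|x|_\Gamma^2=x^\top\Gamma^{-1}x$ and $m_\tau(x)=e^{-\tau|x|_\Gamma^2/2}$. Define

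$$H^\ell_\tau=\{h: m_\tau h\in H^\ell(\mathbb R^d)\},\qquad \|h\|_{H^\ell_\tau}=\|m_\tau h\|_{H^\ell}.$$

If a kernel $k_0$ has RKHS $\mathcal H_{k_0}\simeq H^\ell(\mathbb R^d)$, then $k_\tau(x,x')=k_0(x,x')/(m_\tau(x)m_\tau(x'))$ is reproducing for the norm $\|m_\tau h\|_{\mathcal H_{k_0}}$. Hence $\mathcal H_{k_\tau}\simeq H^\ell_\tau$.

In these Sobolev-type spaces, the functionals $h\mapsto\int h\psi$ with $\psi\in C_c^\infty$ are dense in the dual. A jointly measurable function whose sections lie in such a space is therefore measurable as a map into it.

## 3. Implications of the Density Regularity Condition

### 3.1. Regularity Criterion for Conditional Expectation Operators

**Assumption 3.1 (Density regularity condition).** The measure $\nu$ on $\mathcal Y$ is $\sigma$-finite, $\eta$ is jointly measurable, and $P_{Y\mid X=x}(\mathrm dy)=\eta(x,y)\,\nu(\mathrm dy)$ for $P_X$-almost every $x$. For a Hilbert space $\mathcal H$ of functions on $\mathcal X$, the map $y\mapsto\eta(y):=\eta(\cdot,y)\in\mathcal H$ is measurable and

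$$\|\eta\|^2:=\int_{\mathcal Y}\|\eta(y)\|_{\mathcal H}^2\,\nu(\mathrm dy)<\infty .$$

As in Hertel et al. (2026), for $g\in L^2(\nu)$ the element $Kg$ is the $\mathcal H$-valued integral of $g\eta$. It is characterized by

$$\langle Kg,h\rangle_{\mathcal H}=\int_{\mathcal Y}g(y)\,\langle\eta(y),h\rangle_{\mathcal H}\,\nu(\mathrm dy)\qquad\text{for all }h\in\mathcal H. \tag{3.1}$$

Its existence is part of the proof below. Lemma 3.3 confirms that its values are the conditional expectations.

**Theorem 3.2 (Regularity criterion; Hertel et al., 2026, Theorem 3.3).** *Let Assumption 3.1 hold. Whenever $\mathcal H=H^\ell(\mathcal X)$, let $\mathcal X\subseteq\mathbb R^d$ be open.*

*(a) The operator $K\colon L^2(\nu)\to\mathcal H$ is Hilbert–Schmidt, and $\|K\|\le\|K\|_{\mathsf{HS}}=\|\eta\|$.*

*(b) If $\mathcal E\colon\mathcal H\to L^2(\nu_{\mathcal X})$ is a bounded embedding for some measure $\nu_{\mathcal X}$, then $\|\mathcal EK\|_{\mathsf{HS}}\le\|\mathcal E\|\,\|\eta\|$. This applies to $\mathcal H=H^\ell(\mathcal X)$, $\ell\ge0$, with Lebesgue measure.*

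*(c) If $\mathcal E$ is Hilbert–Schmidt, then $\mathcal EK$ is trace class and $\|\mathcal EK\|_{\mathsf{Tr}}\le\|\mathcal E\|_{\mathsf{HS}}\,\|\eta\|$. This applies to $\mathcal H=H^\ell(\mathcal X)$ with Lebesgue measure if $\ell>d/2$ and $|\mathcal X|<\infty$.*

*(d) If $\mathcal H=H^\ell(\mathcal X)$ with $\ell>d/2$, then $K\colon L^2(\nu)\to C_b(\mathcal X)$ is compact.*

**Proof.** **Step 1: The series.** Fix an orthonormal basis $(h_m)$ of $\mathcal H$ and put $\eta_m(y)=\langle\eta(y),h_m\rangle_{\mathcal H}$. Integrating Parseval's identity gives

$$\sum_m\|\eta_m\|_{L^2(\nu)}^2=\|\eta\|^2. \tag{3.2}$$

By Cauchy–Schwarz, the orthogonal series

$$Kg=\sum_m\langle g,\eta_m\rangle_{L^2(\nu)}\,h_m \tag{3.3}$$

converges, and its tail after $N\ge0$ terms has norm at most $\|g\|\,(\sum_{m>N}\|\eta_m\|^2)^{1/2}$. The sum satisfies (3.1) for each $h=h_m$, hence for all $h$ by linearity and continuity. Thus $\|K\|\le\|\eta\|$, and $K$ is a norm limit of finite-rank operators. It remains such a limit, and so is compact, when followed by any bounded map into a Banach space.

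**Step 2: The norm bounds.** For an orthonormal basis $(e_n)$ of $L^2(\nu)$, equations (3.2) and (3.3) give

$$\sum_n\|Ke_n\|_{\mathcal H}^2=\sum_{m,n}\langle e_n,\eta_m\rangle^2=\|\eta\|^2. \tag{3.4}$$

This proves (a). The bound in (b) follows termwise from $\|\mathcal EKe_n\|\le\|\mathcal E\|\|Ke_n\|$. For (c), let $\mathcal EKu_n=\sigma_nv_n$ be a singular value decomposition. By (3.3), Cauchy–Schwarz and Bessel's inequality,

$$\sum_n\sigma_n=\sum_{n,m}\langle u_n,\eta_m\rangle\langle\mathcal Eh_m,v_n\rangle\le\Big(\sum_m\|\eta_m\|^2\Big)^{1/2}\Big(\sum_m\|\mathcal Eh_m\|^2\Big)^{1/2}=\|\eta\|\,\|\mathcal E\|_{\mathsf{HS}}.$$

**Step 3: Sobolev spaces.** Plancherel's theorem gives $\|h\|_{L^2}\le\|h\|_{H^\ell}$, which completes (b). For $\ell>d/2$, Fourier inversion and Cauchy–Schwarz, applied to the extensions of $h\in H^\ell(\mathcal X)$, show that $h$ is continuous and

$$|h(x)|\le\kappa\,\|h\|_{H^\ell(\mathcal X)},\qquad\kappa=(2\pi)^{-d/2}\|\langle\cdot\rangle^{-\ell}\|_{L^2(\mathbb R^d)}<\infty .$$

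With Step 1, this proves (d). For fixed $x$, the choice $h=\sum_{m\le N}h_m(x)h_m$ gives $\sum_{m\le N}h_m(x)^2\le\kappa^2$. Integrating over $\mathcal X$ yields $\|\mathcal E\|_{\mathsf{HS}}^2\le\kappa^2|\mathcal X|$, which completes (c). ∎

The next lemma makes explicit an identification that the original proof also uses.

**Lemma 3.3 (Pointwise values).** *The identity $(Kg)(x)=\int g(y)\eta(x,y)\,\nu(\mathrm dy)$ holds for every $x$ if $\mathcal H$ is an RKHS. It holds $\rho$-almost everywhere if $\mathcal H$ embeds boundedly in $L^2(\rho)$ for a $\sigma$-finite measure $\rho$.*

**Proof.** In the first case, apply (3.1) to the representer of evaluation at $x$. In the second, apply it to the representer of $h\mapsto\int_Ah\,\mathrm d\rho$, where $\rho(A)<\infty$. The integral of $|g\eta|$ over $A\times\mathcal Y$ is at most $C\rho(A)^{1/2}\|g\|\|\eta\|$. By Fubini's theorem, both sides of the identity have the same integral over every such $A$. ∎

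**Remark 3.4 (The norm must be linked to function values).** Without some hypothesis as in Lemma 3.3, only the reading (3.1) of Theorem 3.2 is true. Take $\mathcal X=\mathbb N_0$, $\mathcal Y=\mathbb N$ with counting measure, $\eta(0,y)=2^{-y}$, and $\eta(x,y)=\mathbf 1_{\{x=y\}}$ for $x\ge1$. Let $V$ be the sequence space with $\|v\|^2=\sum_{x\ge1}2^{-x}v(x)^2$, and let $g(y)=2^{-y}$. Choose a discontinuous linear functional $L$ on $V$ with $L\mathbf 1_{\{y\}}=2^{-y}$ and $Lg=0$. Then $\mathcal H=\{(Lv,v):v\in V\}$, normed by $\|v\|$, satisfies Assumption 3.1. It does not contain the pointwise conditional expectation $(1/3,g)$.

### 3.2. Regularity Criterion for Conditional Mean Embeddings

Let $k_{\mathcal X},k_{\mathcal Y}$ be measurable kernels with separable RKHSs and feature maps $\phi_{\mathcal X},\phi_{\mathcal Y}$. Suppose that $\mathbb E[k_{\mathcal X}(X,X)]$ and $\mathbb E[k_{\mathcal Y}(Y,Y)]$ are finite. The uncentred covariance operators are determined by

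$$\langle h,C_{XX}h'\rangle=\mathbb E[h(X)h'(X)],\qquad\langle h,C_{XY}g\rangle=\mathbb E[h(X)g(Y)].$$

The CME is $\mu_{Y\mid X=x}=\mathbb E[\phi_{\mathcal Y}(Y)\mid X=x]$, and $\dagger$ denotes the Moore–Penrose pseudoinverse.

**Corollary 3.5 (CME representation; Hertel et al., 2026, Corollary 3.8).** *Let Assumption 3.1 hold with $\mathcal H=\mathcal H_{k_{\mathcal X}}$. Suppose that $\mathcal H_{k_{\mathcal X}}\to L^2(P_X)$ is injective and that the inclusion $J\colon\mathcal H_{k_{\mathcal Y}}\to L^2(\nu)$ is bounded. Then $KJ\colon\mathcal H_{k_{\mathcal Y}}\to\mathcal H_{k_{\mathcal X}}$ is Hilbert–Schmidt, and*

$$KJ=C_{XX}^\dagger C_{XY},\qquad\mu_{Y\mid X=x}=(C_{XX}^\dagger C_{XY})^*\phi_{\mathcal X}(x)\quad\text{for }P_X\text{-almost every }x.$$

**Proof.** The series (3.3) for $KJ$ has $J^*\eta_m$ in place of $\eta_m$. As in (3.4),

$$\|KJ\|_{\mathsf{HS}}^2=\sum_m\|J^*\eta_m\|^2\le\|J\|^2\|\eta\|^2.$$

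Lemma 3.3 and the tower property give $\mathbb E[h(X)(KJg)(X)]=\mathbb E[h(X)g(Y)]$. This is the identity $C_{XX}KJ=C_{XY}$ of Fukumizu et al. (2004). Since $\langle h,C_{XX}h\rangle=\mathbb E[h(X)^2]$, the operator $C_{XX}$ is injective, and the first formula follows. For $x$ outside a null set independent of $g$, we have

$$\langle g,\mu_{Y\mid X=x}\rangle=(KJg)(x)=\langle g,(KJ)^*\phi_{\mathcal X}(x)\rangle,$$

which is the second formula. ∎

## 4. Verification of the Density Regularity Condition

### 4.1. Nonparametric Regression

Let $Y=f(X)+\varepsilon$, where $\varepsilon$ is independent of $X$ and has Lebesgue density $p$. With $\nu$ equal to Lebesgue measure on $\mathbb R$, we have $\eta(x,y)=p(y-f(x))$.

**Theorem 4.1 (Regression; Hertel et al., 2026, Theorem 4.2).** *Let $\ell>d/2$ be an integer, $f\in H^\ell(\mathcal X)$ and $p\in H^\ell(\mathbb R)$. Then Assumption 3.1 holds in each of the following cases:*

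*(A) $\mathcal X\subset\mathbb R^d$ is bounded and open, and $\mathcal H\simeq H^\ell(\mathcal X)$;*

*(B) $\mathcal X=\mathbb R^d$ and $\mathcal H\simeq H^\ell_\tau$ for some $\tau>0$.*

*Hence $\|K\|_{\mathsf{HS}}=\|\eta\|<\infty$. In case (A), $K$ is also trace class into $L^2(\mathcal X)$.*

**Proof.** See Appendix A.1. ∎

### 4.2. Bayesian Inverse Problems

Let $X=F(Y)+\varepsilon$, where $F\colon\mathcal Y\to\mathbb R^d$ is measurable and $\varepsilon\sim\mathcal N(0,\Gamma)$ is independent of $Y$. With $\nu=P_Y$, Bayes' formula gives

$$\eta(x,y)=\frac{\exp\big(x^\top\Gamma^{-1}F(y)-\tfrac12|F(y)|_\Gamma^2\big)}{\Xi(x)},$$

where $\Xi(x)$ is the $P_Y$-integral of the numerator. For $\lambda\ge0$, consider the condition

$$\mathbb E\big[\exp(\lambda|F(Y)|_\Gamma^2)\big]<\infty, \tag{4.1}$$

which always holds for $\lambda=0$. Put

$$\lambda_*=\max(\lambda,\tfrac12),\qquad\theta(\lambda)=\frac{4\lambda_*}{(1+2\lambda_*)^2}.$$

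**Theorem 4.2 (Bayesian inverse problems with arbitrary priors).** *Let $\ell\in\mathbb N_0$, $\tau>0$ and $\mathcal H\simeq H^\ell_\tau$.*

*(a) For every $y\in\mathcal Y$, we have $\eta(y)\in\mathcal H$.*

*(b) If (4.1) holds and $\tau>\theta(\lambda)$, then Assumption 3.1 holds, so $\|K\|_{\mathsf{HS}}=\|\eta\|<\infty$. In particular, $\tau>1/2$ suffices for every prior and every $F$.*

*(c) For each $\lambda\ge0$, there is a model with $d=1$ that satisfies (4.1) and has $\|\eta\|=\infty$ for all $\tau<\theta(\lambda)$.*

**Proof.** See Appendix A.2. ∎

Hertel et al. (2026, Theorem 4.5) assume that the derivatives of $\log\Xi$ grow polynomially. They then require $\tau>1$, or (4.1) together with $\tau>1/(1+\lambda)$. Since $\theta(\lambda)<1/(1+\lambda)$ for all $\lambda\ge0$, Theorem 4.2 contains their result, and their sufficient conditions for the growth assumption are no longer needed.

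We take the lower bound on $\Xi$ from their proof. Linear growth of the first logarithmic derivative of a Gaussian convolution appears in Polyanskiy and Wu (2016). Widely separated atoms, as used for (c), are a known source of counterexamples in Gaussian smoothing (Goldfeld et al., 2020; Block et al., 2022). An exponent of the same form as $\theta$ occurs in the latter work.

**Corollary 4.3 (CME representation for Bayesian inverse problems).** *Let $k_0$ be continuous and translation invariant with $\mathcal H_{k_0}\simeq H^\ell(\mathbb R^d)$, $\ell\in\mathbb N$. Let $k_{\mathcal X}=k_\tau$, and let $k_{\mathcal Y}$ be as in Section 3.2. If (4.1) holds and $\theta(\lambda)<\tau\le\lambda/(1+2\lambda)$, then the conclusions of Corollary 3.5 hold.*

**Proof.** Integrating out the Gaussian noise gives

$$\mathbb E[k_\tau(X,X)]=k_0(0,0)\,(1-2\tau)^{-d/2}\,\mathbb E\Big[\exp\Big(\frac{\tau}{1-2\tau}|F(Y)|_\Gamma^2\Big)\Big]<\infty .$$

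The map $\mathcal H_{k_\tau}\to L^2(P_X)$ is injective, because elements of $\mathcal H_{k_\tau}$ are continuous and $X$ has a positive density. The map $J$ is bounded, because $g(y)^2\le\|g\|^2k_{\mathcal Y}(y,y)$. Theorem 4.2(b) supplies Assumption 3.1. ∎

This range of $\tau$ is nonempty exactly when $\lambda>3/2$. The range in Hertel et al. (2026, Corollary 4.7) requires $\lambda>(1+\sqrt5)/2$.

**Remark 4.4 (Stochastic differential equations).** The third application in Hertel et al. (2026) concerns uniformly elliptic diffusions. Its difficulty lies in the Gaussian derivative bounds of Friedman (1964, Chapter 9), for which we offer no simpler substitute. Nothing above depends on those bounds.

## 5. Conclusions

All four parts of the density regularity criterion come from the series (3.3). Its tail gives compactness, Parseval's identity gives the Hilbert–Schmidt bounds, and Cauchy–Schwarz gives the trace bound. The Sobolev cases require only a bound on point evaluations.

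The regression and Bayesian verifications each reduce to an induction on the order of differentiation. In the Bayesian setting, the criterion holds for every prior once $\tau>1/2$, and $\theta(\lambda)$ is the optimal threshold under (4.1). We have not treated the endpoint $\tau=\theta(\lambda)$.

## Appendix A. Proofs and Auxiliary Results

### A.1. Proofs of Section 4.1

We use a standard product estimate and include its short proof.

**Lemma A.1.** *Let $1\le k\le\ell$ be integers with $\ell>d/2$. For Schwartz functions $u,v$ on $\mathbb R^d$,*

$$\|uv\|_{H^{k-1}}\le C\|u\|_{H^k}\|v\|_{H^{\ell-1}}.$$

**Proof.** Put $a=\langle\omega-\zeta\rangle$ and $b=\langle\zeta\rangle$. Then $\langle\omega\rangle\le2\max(a,b)$ and $\max(a,b)^{k-1}\min(a,b)^\ell\le a^kb^{\ell-1}$. By Cauchy–Schwarz,

$$\langle\omega\rangle^{2k-2}|(\widehat u*\widehat v)(\omega)|^2\le C\int(a^{-2\ell}+b^{-2\ell})\,\mathrm d\zeta\;\int a^{2k}|\widehat u(\omega-\zeta)|^2\,b^{2\ell-2}|\widehat v(\zeta)|^2\,\mathrm d\zeta .$$

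The first integral is a finite constant. Integrating in $\omega$ proves the claim. ∎

**Proof of Theorem 4.1.** **Step 1: Smooth data.** Let $f,u$ be Schwartz functions on $\mathbb R^d$, and let $q$ be a Schwartz function on $\mathbb R$. We claim that, for $0\le k\le\ell$,

$$N_k(q,u):=\Big(\int_{\mathbb R}\|q(y-f)\,u\|_{H^k}^2\,\mathrm dy\Big)^{1/2}\le C(1+\|f\|_{H^\ell})^k\,\|q\|_{H^k}\|u\|_{H^k}, \tag{A.1}$$

with $C$ depending only on $d$ and $\ell$. Integrating first in $y$ gives $N_0(q,u)=\|q\|_{L^2}\|u\|_{L^2}$. For $k\ge1$, the identity $\|v\|_{H^k}^2=\|v\|_{H^{k-1}}^2+\sum_i\|\partial_iv\|_{H^{k-1}}^2$ and the chain rule give

$$N_k(q,u)\le N_{k-1}(q,u)+\sum_{i=1}^d\big(N_{k-1}(q,\partial_iu)+N_{k-1}(q',u\,\partial_if)\big).$$

Lemma A.1 bounds $\|u\,\partial_if\|_{H^{k-1}}$ by $C\|u\|_{H^k}\|f\|_{H^\ell}$, so (A.1) follows by induction.

**Step 2: General data.** Let $f\in H^\ell(\mathbb R^d)$, extending it first in case (A). Choose real Schwartz functions $f_n\to f$ and $q_n\to p$ in $H^\ell$. Both sequences converge uniformly, by Step 3 of the proof of Theorem 3.2. By dominated convergence, $q_n(y-f_n)u\to p(y-f)u$ in $L^2(\mathbb R^d)$ for each $y$.

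The $H^\ell$-norm is lower semicontinuous under $L^2$-convergence. Fatou's lemma and (A.1) therefore give

$$\int_{\mathbb R}\|p(y-f)\,u\|_{H^\ell}^2\,\mathrm dy<\infty$$

for every Schwartz function $u$. In case (A), take $u=1$ on $\mathcal X$. In case (B), take $u=m_\tau$. This verifies Assumption 3.1, and Theorem 3.2 gives the remaining assertions. ∎

### A.2. Proofs of Section 4.2

**Proof of Theorem 4.2.** The substitution $x\mapsto\Gamma^{-1/2}x$ changes Sobolev norms to equivalent ones, so we may assume $\Gamma=\mathrm{Id}$. Write $z=F(y)$. Derivatives are taken in $x$, and constants do not depend on $x$ or $y$.

**Step 1: Derivative bounds.** Choose $R>0$ with $\mathbb P(|F(Y)|\le R)>0$. Restricting the integral for $\Xi$ to this event gives $\Xi(x)\ge C^{-1}e^{-R|x|}$. Hence

$$\eta\le C\exp\big(R|x|+x\cdot z-\tfrac12|z|^2\big). \tag{A.2}$$

If $|z|\ge4(|x|+R)$, the exponent is at most $-|z|^2/4$. Otherwise $|z|\le C(1+|x|)$. In both cases,

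$$|z|^j\eta\le C(1+|x|)^j(1+\eta),\qquad0\le j\le\ell. \tag{A.3}$$

Each function $z^\beta e^{x\cdot z-|z|^2/2}$ is bounded in $z$, locally uniformly in $x$, so $\Xi$ may be differentiated under the integral. Since $\int\eta\,\mathrm dP_Y=1$, integrating (A.3) gives

$$\frac{|\partial^\beta\Xi|}{\Xi}=\Big|\int z^\beta\eta\,\mathrm dP_Y\Big|\le C(1+|x|)^{|\beta|},\qquad|\beta|\le\ell .$$

The Leibniz rule, applied to $\partial^\alpha(\Xi\eta)=z^\alpha\Xi\eta$, yields

$$\partial^\alpha\eta=z^\alpha\eta-\sum_{0\ne\beta\le\alpha}\binom\alpha\beta\frac{\partial^\beta\Xi}{\Xi}\,\partial^{\alpha-\beta}\eta .$$

By (A.3) and induction, $|\partial^\alpha\eta|\le C(1+|x|)^{|\alpha|}(1+\eta)$ for $|\alpha|\le\ell$. Since also $|\partial^\alpha m_\tau|\le C(1+|x|)^{|\alpha|}m_\tau$, we obtain

$$\|\eta(y)\|_{H^\ell_\tau}^2\le C\int_{\mathbb R^d}(1+|x|)^{2\ell}e^{-\tau|x|^2}\big(1+\eta(x,y)^2\big)\,\mathrm dx. \tag{A.4}$$

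For fixed $y$, this is finite by (A.2), which proves (a).

**Step 2: Integration over the prior.** Put $w=(2\lambda_*-1)/(2\lambda_*+1)\in[0,1)$. Maximizing over $z$ gives

$$(1+w)\big(x\cdot z-\tfrac12|z|^2\big)-w\lambda|z|^2\le\frac{(1+w)^2}{2(1+w+2w\lambda)}|x|^2=\theta(\lambda)|x|^2 .$$

Apply (A.2) to the first factor in $\eta^2=\eta^{1+w}\eta^{1-w}$. Then

$$\eta^2\le Ce^{2R|x|+\theta(\lambda)|x|^2}\,e^{w\lambda|z|^2}\eta^{1-w}\le Ce^{2R|x|+\theta(\lambda)|x|^2}\big(e^{\lambda|z|^2}+\eta\big).$$

By (4.1), the last bracket has a finite $P_Y$-integral that does not depend on $x$. Thus (A.4) is $P_Y$-integrable for $\tau>\theta(\lambda)$, which proves (b).

**Step 3: Optimality.** Take $d=1$ and $F(y)=y$. For $n\ge1$, give the point $z_n=n!$ the prior mass $p_n=c\,2^{-n}e^{-\lambda_*z_n^2}$, where $c$ is a normalizing constant. Then (4.1) holds. With $x_n=(\lambda_*+\frac12)z_n$, we have $\lambda_*z_n^2=\theta(\lambda)x_n^2$ and

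$$\Xi(x)=c\sum_{k\ge1}2^{-k}e^{z_k(x-x_k)}.$$

Let $n\ge2$ and $x\in[x_n-1,x_n]$. The exponents with $k\ge n$ are nonpositive, and the others are at most $z_{n-1}x_n$. Hence $\Xi(x)\le c\,e^{z_{n-1}x_n}$, and

$$p_n\,\eta(x,z_n)\ge2^{-n}e^{-z_n-z_{n-1}x_n}=e^{-o(x_n^2)}.$$

Keeping only this atom and this interval gives

$$\int\|\eta(y)\|_{H^\ell_\tau}^2\,P_Y(\mathrm dy)\ge\frac1{p_n}\int_{x_n-1}^{x_n}e^{-\tau x^2}\big(p_n\,\eta(x,z_n)\big)^2\,\mathrm dx\ge e^{(\theta(\lambda)-\tau-o(1))x_n^2}.$$

For $\tau<\theta(\lambda)$, the right-hand side tends to infinity, which proves (c). ∎
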